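# Stochastic ordering of Wishart roots across dimensions: A complete characterization and applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalues of a Wishart matrix govern the performance of multivariate tests and multi-antenna links. Choosing between designs requires comparing Gaussian matrices of different dimensions, which has mostly been done numerically or asymptotically. We determine exactly when one spectrum stochastically dominates the other, in each of three orders: root by root, by sums of largest roots, and by sums of smallest roots. For an $m\times n$ matrix, each order is decided by two of the three numbers $\min(m,n)$, $m+n$ and $mn$. The result holds for real and complex matrices, with correspondingly ordered means of any rank. We also prove a sharp power inequality for Roy's largest root under a rank-one alternative, and characterize the ordering of double-matrix and trace-normalized roots. As applications, an even split of antennas minimizes the outage probability of a rank-one Rician channel at every signal-to-noise ratio and Rician factor. Moreover, at equal power per antenna, an array with a better diversity-multiplexing tradeoff has no larger outage probability at any finite signal-to-noise ratio and rate.

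## 1 Introduction

Let $G$ be an $m\times n$ matrix of independent standard Gaussian entries, real or complex, and let $X=M+G$ with $M$ fixed. We call the eigenvalues $\ell_1\ge\ell_2\ge\cdots$ of the non-central Wishart matrix $XX^\dagger$ the *roots* of $X$. The first is Roy's largest root. In a multiple-input multiple-output (MIMO) link, $m$ and $n$ count the antennas at the two ends, $M$ is the line-of-sight component, and the roots are the gains of the channel's eigenmodes.

For given $m$ and $n$, the distribution of the roots has been studied in detail. In the complex case there are determinantal formulas [12, 14]. For a rank-one mean, Johnstone and Nadler [13] and Dharmawansa, Nadler and Shwartz [6] derived simple small noise approximations to $\ell_1$. Such results do not readily show how the distribution changes with the dimensions, which is what a designer needs to know.

Kang and Alouini [14] observed numerically that, for a fixed total number of antennas, an even split minimizes the beamforming outage probability. In [6, Claim 1] this was derived from the leading terms of the approximation as the scattered power tends to zero. Another asymptotic way to compare arrays is the diversity-multiplexing tradeoff of Zheng and Tse [26], which records outage exponents as the signal-to-noise ratio (SNR) tends to infinity.

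Exact comparisons are known mainly for fixed dimensions and varying mean. Hösli, Kim and Lapidoth [10] treated the mutual information. Śniady [25] and Matsuda [17] showed, by coupling singular value diffusions, that all roots increase with the singular values of $M$. Across dimensions, deleting a row or column decreases all roots. The closest result known to us is due to Basu and Ganguly [1]. They used the determinantal structure of the complex zero-mean case to compare neighbouring shapes with the same $m+n$.

In this paper we solve the comparison problem in the five settings of Table 1. Section 2 contains the main result, a sharp quantitative form for Roy's largest root, and the double-matrix case. Section 3 treats roots divided by the trace, and Section 4 gives applications. The main proofs are in the appendices.

| Case | Quantity that increases from $(m,n)$ to $(m',n')$ | Necessary and sufficient condition | Application |
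|---|---|---|---|
| 1 | Every root | $(C_1)$: $m\le m'$ and $m+n\le m'+n'$ | Water-filling |
| 2 | Sums of largest roots | $(C_2)$: $m+n\le m'+n'$ and $mn\le m'n'$ | Beamforming |
| 3 | Sums of smallest roots | $(C_3)$: $m\le m'$ and $mn\le m'n'$ | Isotropic signalling |
| 4 | As in case 1 or 2, for $E^{-1}H$ | $(C_1)$ or $(C_2)$, respectively | Canonical correlations |
| 5 | As in case 3, divided by the trace | $(C_4)$: $m\le m'$ and $(m-1)(n-1)\le(m'-1)(n'-1)$ | Unknown noise level, entanglement |

*Table 1. Five comparison problems, with $m\le n$ and $m'\le n'$.*

## 2 On the Ordering of the Roots

We pad the sequence $\ell(X)=(\ell_1,\ell_2,\dots)$ with zeros. It is then unchanged by transposition, so we assume $m\le n$. Primed symbols refer to a second shape $m'\le n'$ over the same field. Entries satisfy $\mathbb E|G_{ij}|^2=1$ and are circularly symmetric in the complex case.

For a nonincreasing nonnegative sequence $\lambda$ with finitely many nonzero terms, put $S_j(\lambda)=\sum_{i\le j}\lambda_i$ and $T_j(\lambda)=\sum_{i>j}\lambda_i$. Define

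$$
\begin{aligned}
\lambda\preceq_1\lambda'&\iff \lambda_j\le\lambda_j' &&\text{for all } j\ge1,\\
\lambda\preceq_2\lambda'&\iff S_j(\lambda)\le S_j(\lambda') &&\text{for all } j\ge1,\\
\lambda\preceq_3\lambda'&\iff T_j(\lambda)\le T_j(\lambda') &&\text{for all } j\ge0 .
\end{aligned}
$$

The last two are the two forms of weak majorization [16]. For random sequences, $\xi\preceq_s^{\rm st}\xi'$ means that they can be coupled so that $\xi\preceq_s\xi'$ almost surely. For scalars we write $\le_{\rm st}$.

To these orders we attach the rates of water-filling, beamforming and isotropic signalling:

$$
R_1(\rho,X)=\max_{p_j\ge0,\ \sum p_j\le\rho}\sum_j\log(1+p_j\ell_j),\quad
R_2(\rho,X)=\log(1+\rho\ell_1),\quad
R_3(\rho,X)=\sum_j\log(1+\rho\ell_j).
$$

**Theorem 1.** *For each $s\in\{1,2,3\}$, the following are equivalent.*

(a) *Condition $(C_s)$ of Table 1 holds.*

(b) *For all means $M,M'$ with $\ell(M)\preceq_s\ell(M')$,*
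$$\ell(M+G)\preceq_s^{\rm st}\ell(M'+G').$$

(c) *$R_s(\rho,G)\le_{\rm st}R_s(\rho,G')$ for all $\rho>0$.*

*Remark 1.* Under $(C_2)$, a single coupling orders all Ky Fan norms of $XX^\dagger$, and hence all its unitarily invariant norms. Under $(C_3)$, a single coupling orders $\sum_j\varphi(\ell_j)$ for every increasing concave $\varphi$ with $\varphi(0)=0$.

*Remark 2.* The orders can point in opposite directions. A zero-mean $2\times6$ matrix has a stochastically larger $\ell_1$ than a $3\times4$ one, but a stochastically smaller $R_3$ at every $\rho$.

### 2.1 On Roy's largest root under a rank-one alternative

For a rank-one mean, we can also say by how much the distribution of $\ell_1$ improves.

**Theorem 2.** *Assume $(C_2)$ and let $\gamma=m'n'/(mn)$. If $M$ and $M'$ have rank at most one and $\ell_1(M')\ge\gamma\,\ell_1(M)$, then for all $x>0$*

$$\Pr[\ell_1(M'+G')\le x]\le\Pr[\ell_1(M+G)\le x]^{\gamma}.\tag{2.1}$$

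*The exponent $\gamma$ cannot be increased.*

*Remark 3.* For complex zero-mean matrices of shapes $1\times3$ and $2\times2$, the two distribution functions are $1-e^{-x}(1+x+x^2/2)$ and $1-(x^2+2)e^{-x}+e^{-2x}$. At $x=1$ they equal $0.0803$ and $0.0317$, and (2.1) bounds the second by $0.0346$.

### 2.2 On the double-matrix setting

Fix an integer $N\ge\max(m+n,m'+n')$. Let $H\sim W_m(n,I)$ and $E\sim W_m(N-n,I)$ be independent real or complex Wishart matrices, and let $\zeta$ be the ordered eigenvalues of $E^{-1}H$. The numbers $\zeta_j/(1+\zeta_j)$ are distributed as the null squared canonical correlations between groups of sizes $m$ and $n$, with $N$ degrees of freedom.

**Theorem 3.** *For $s=1,2$, we have $\zeta\preceq_s^{\rm st}\zeta'$ if and only if $(C_s)$ holds. Moreover, $\zeta_1\le_{\rm st}\zeta_1'$ if and only if $(C_2)$ holds.*

## 3 On the ratio of the roots to the trace

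When the noise level is unknown, tests are based on $\hat\ell=\ell(G)/\operatorname{tr}(GG^\dagger)$. For sequences with sum one, $\lambda\preceq_3\lambda'$ says that $\lambda$ majorizes $\lambda'$. Here a different invariant appears.

**Theorem 4.** *The following are equivalent:* (a) *condition $(C_4)$ holds;* (b) *$\hat\ell\preceq_3^{\rm st}\hat\ell'$;* (c) *$\hat\ell_1'\le_{\rm st}\hat\ell_1$.*

## 4 Applications

### 4.1 Antenna Allocation in a Rank-One Rician Channel

As in [6, 14], consider the complex $n_R\times n_T$ channel

$$\mathsf H=\sqrt{\tfrac K{K+1}}\,uv^\dagger+\tfrac{\sigma_H}{\sqrt{K+1}}\,G,\qquad \|u\|^2\|v\|^2=n_Tn_R,\tag{4.1}$$

with $K\ge0$ and $\sigma_H>0$. The beamforming outage probability is $P_{\rm out}=\Pr[\ell_1(\mathsf H)\le x]$, where $x>0$ is the required SNR divided by the transmit SNR.

**Claim 1.** *Fix $n_T+n_R$ and any $K$, $\sigma_H$ and $x$. As $|n_T-n_R|$ decreases, $P_{\rm out}^{1/(n_Tn_R)}$ does not increase, and so $P_{\rm out}$ strictly decreases. The even split also minimizes the outage probability of every performance measure that is a nondecreasing function of the roots.*

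*Proof.* Up to a fixed factor, $\mathsf H=M+G$ with $M$ of rank at most one and $\ell_1(M)=Kn_Tn_R/\sigma_H^2$. A more even split has the same sum, a larger minimum and a larger product. Apply Theorem 2, noting that $0<P_{\rm out}<1$, and Theorem 1 with $s=1$. ∎

### 4.2 The Diversity-Multiplexing Tradeoff at Finite SNR

The tradeoff curve of an $m\times n$ Rayleigh channel interpolates linearly the values $d(j)=(m-j)_+(n-j)_+$ for $j=0,1,\dots$ [26]. For the channel (4.1), let $P_{\rm iso}(m,n)=\Pr[R_3(\rho,\mathsf H)\le R]$, where $\rho$ is the SNR per transmit antenna and $R$ is the target rate.

**Claim 2.** *Suppose that $d(j)\le d'(j)$ for all $j$, and let $q=\lfloor m'n'/m\rfloor$. Then for all $\rho$, $R$, $K$ and $\sigma_H$,*

$$P_{\rm iso}(m',n')\le P_{\rm iso}(m,n)^{q/n}\le P_{\rm iso}(m,n).$$

*Proof.* The cases $j=0$ and $j=m-1$ give $(C_3)$, so $q\ge n$. Theorem 1 with $s=3$ gives $P_{\rm iso}(m',n')\le P_{\rm iso}(m,q)$.

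In the $m\times q$ channel, unitary invariance lets us take $u$ and $v$ to be vectors of ones, so that the columns are i.i.d. An outage implies an outage of each of the $q$ submatrices formed by $n$ cyclically consecutive columns. Finner's inequality [7] states that $\Pr[\bigcap A_i]\le\prod\Pr[A_i]^{1/n}$ when the events depend on independent variables, each of which enters exactly $n$ events. Hence $P_{\rm iso}(m,q)\le P_{\rm iso}(m,n)^{q/n}$. ∎

If the total power is fixed instead, the claim still holds when $n_T'\le n_T$. Otherwise it holds after the power of the primed array is multiplied by $n_T'/n_T$.

### 4.3 Rayleigh Product Channels

Multiple scattering, or relaying with negligible relay noise, is modelled by a product $G_1\cdots G_L$ of independent standard Gaussian matrices, where $G_k$ has size $n_{k-1}\times n_k$.

**Claim 3.** *For fixed $n_0+\dots+n_L$, the roots of the product are largest in the order $\preceq_1^{\rm st}$ when the $n_k$ differ by at most one.*

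*Proof.* If $A$ is standard Gaussian with $p$ rows and $X$ is fixed, then $AXX^\dagger A^\dagger$ is distributed as $\sum_j\ell_j(X)g_jg_j^\dagger$, with independent standard Gaussian $p$-vectors $g_j$. So left multiplication by $A$ acts on the roots by a Markov kernel that depends only on $p$ and preserves $\preceq_1$. The same holds on the right.

The roots of the product therefore arise from $\ell(G_k)$ through order-preserving kernels that do not involve $n_{k-1}$ or $n_k$. Their law is unchanged by swapping these two numbers, and hence by any permutation of $n_0,\dots,n_L$. If two of the numbers differ by at least two, make them adjacent and move one unit from the larger to the smaller. By Theorem 1 the roots increase. Repeat until no such pair remains. ∎

### 4.4 Last Passage Times and Entanglement

The last passage time across an $m\times n$ grid of independent unit exponential weights has the law of $\ell_1(G)$ for complex $G$ [11]. Hence two such times are stochastically ordered exactly when $(C_2)$ holds, and then they satisfy (2.1).

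The squared Schmidt coefficients of a uniformly random unit vector in $\mathbb C^m\otimes\mathbb C^n$ have the law of $\hat\ell$. By Nielsen's theorem [20], one pure state can be converted into another by local operations and classical communication exactly when its coefficients are majorized by those of the other. So uniformly random states of shapes $(m',n')$ and $(m,n)$ can be coupled with the first always convertible into the second if and only if $(C_4)$ holds. For fixed $mn$, every Schur-concave measure of entanglement thus increases stochastically as the cut becomes more even. Page's formula [21] describes the mean of one such measure, the entropy.

## Appendix A. Proofs

Put $\theta=1/2$ in the real case and $\theta=1$ in the complex case. Let $\Gamma_a$ denote a gamma variable with shape $a$ and unit scale, with $\Gamma_0=0$. Let $\mathcal C_m=\{\lambda_1\ge\dots\ge\lambda_m\ge0\}$.

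Our orders are closed. By Strassen's theorem, $\xi\preceq_s^{\rm st}\xi'$ is therefore equivalent to $\mathbb Ef(\xi)\le\mathbb Ef(\xi')$ for all bounded measurable increasing $f$, and the relation is transitive and closed under weak limits [9]. Consequently, two Markov chains with ordered starting points stay stochastically ordered if ordered states always have stochastically ordered one-step laws.

Lebesgue measure on matrices induces on $\mathcal C_m$ a multiple of

$$w(\lambda)\,d\lambda,\qquad w(\lambda)=\prod_i\lambda_i^{\theta(n-m+1)-1}\prod_{i<k}|\lambda_i-\lambda_k|^{2\theta}.\tag{A.1}$$

A symmetric polynomial $f$ in the roots is a polynomial in the real coordinates of $X$. On such functions the normalized Laplacian $\mathcal L=\Delta/(4\theta)$ has the standard radial form [5, 15]

$$\mathcal L=\frac1{\theta w}\sum_i\partial_i\,w\lambda_i\partial_i=\mathcal A+\mathcal B,\qquad \mathcal A=\frac1\theta\sum_i\lambda_i\partial_i^2,\qquad \mathcal B=\sum_i b_i\partial_i,$$

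where

$$b_i(\lambda)=m+n-1+2\sum_{k\ne i}\frac{\lambda_k}{\lambda_i-\lambda_k}.\tag{A.2}$$

By the heat equation,

$$\mathbb Ef(\ell(M+\sqrt t\,G))=(e^{t\mathcal L}f)(\ell(M)).\tag{A.3}$$

We treat the two parts of $\mathcal L$ separately. The noise $\mathcal A$ does not depend on the shape, and the drift $\mathcal B$ is deterministic. The following two lemmas are proved in Appendix B.

**Lemma 1.** *The equation $\dot\lambda=b(\lambda)$ defines a flow $\Phi_t$, $t\ge0$, which extends continuously to $\mathcal C_m$. The operator $\mathcal B$ maps symmetric polynomials to symmetric polynomials of lower degree, and $f\circ\Phi_t=e^{t\mathcal B}f$ for all of them. Furthermore:*

(i) *Under $(C_s)$ with $s\le3$, if $\lambda\preceq_s\lambda'$ then $\Phi_t(\lambda)\preceq_s\Phi'_t(\lambda')$.*

(ii) *The flow $\hat\Phi_t$ of $\dot\lambda=b(\lambda)-mn\lambda$ acts on $\{\lambda\in\mathcal C_m:\sum\lambda_i=1\}$. Under $(C_4)$, if $\lambda\preceq_3\lambda'$ and both have sum one, then $\hat\Phi_t(\lambda)\preceq_3\hat\Phi'_t(\lambda')$.*

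Let $Q_t$ be the kernel that independently replaces each $\lambda_i$ by $(t/\theta)\Gamma_{N_i}$, with $N_i\sim{\rm Poisson}(\theta\lambda_i/t)$, and sorts the result. For $\sum\lambda_i=1$, let $\hat Q_r$ replace $\lambda$ by the sorted vector ${\rm Multinomial}(r,\lambda)/r$. Both kernels leave zero coordinates at zero.

**Lemma 2.** *On symmetric polynomials, $Q_t=e^{t\mathcal A}$. If $\lambda\preceq_s\lambda'$, the outputs of $Q_t$ from $\lambda$ and $\lambda'$ are ordered by $\preceq_s^{\rm st}$. The same holds for $\hat Q_r$ with $s=3$.*

**Proof of Theorem 1.** *(a) implies (b).* Start at $\ell(M)$ and apply $\Phi_{1/r}$ and $Q_{1/r}$ alternately, $r$ times each. Call the result $\xi_r$, and construct $\xi_r'$ from $\ell(M')$ in the same way. By Lemmas 1 and 2, $\xi_r\preceq_s^{\rm st}\xi'_r$.

Both $\mathcal A$ and $\mathcal B$ preserve the finite-dimensional space of symmetric polynomials of degree at most any given number. The Lie product formula for matrices and (A.3) give

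$$\mathbb Ef(\xi_r)=\big[(e^{\mathcal B/r}e^{\mathcal A/r})^rf\big](\ell(M))\longrightarrow\mathbb Ef(\ell(M+G)).$$

After a uniformly random permutation of the $m$ coordinates, all moments therefore converge. The limit law has a finite moment generating function near zero, because its coordinates are bounded by $\|M+G\|_F^2$. By the method of moments, $\xi_r$ converges in law to $\ell(M+G)$. The same holds for $\xi_r'$, and (b) follows.

*(b) implies (c).* Take $M=M'=0$. The rate $R_s$ is increasing for $\preceq_s$. For $s=3$ this holds because $\log(1+\rho x)$ is increasing and concave.

*(c) implies (a).* The density of $\ell(G)$ is proportional to $we^{-\theta\sum\lambda_i}$. Scaling and dominated convergence give

$$\Pr[\ell_1\le x]\asymp x^{\theta mn}\ \ (x\to0),\qquad \Pr[\ell_1>x]\asymp x^{\theta(m+n-1)-1}e^{-\theta x}\ \ (x\to\infty).$$

Thus $\ell_1(G)\le_{\rm st}\ell_1(G')$ implies $(C_2)$, which settles $s=2$.

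As $\rho\to\infty$, both $R_1/\log\rho$ and $R_3/\log\rho$ tend to $m$. This gives $m\le m'$ for $s=1,3$. As $\rho\to0$, we have $R_1/\rho\to\ell_1$ and $R_3/\rho\to\operatorname{tr}(GG^\dagger)$, whose mean is $mn$. This gives the remaining inequality in each case. ∎

Theorem 2 needs one more lemma, also proved in Appendix B.

**Lemma 3.** *If $M$ has rank at most one and $\ell_1(M)=\omega$, then*

$$P(\omega):=\Pr[\ell_1(M+G)\le x]=e^{-\theta\omega}\sum_{k\ge0}\frac{(\theta\omega)^k}{k!}F_k(x),\tag{A.4}$$

*where the $F_k$ are smooth on $x>0$, do not depend on $\omega$, and have the following properties.*

(i) *$F_k(x)$ is positive, nonincreasing and log-concave in $k$.*

(ii) *$\Pr[\Gamma_{\theta mn+k}\le\theta x]\le F_k(x)\le\Pr[\Gamma_{\theta n+k}\le\theta x]$.*

(iii) *With $c_k=\theta mn+k(m+n)+k^2/\theta$,*

$$(\mathcal RF)_k:=x\,\partial_xF_k+c_k(F_{k+1}-F_k)+kx(F_{k-1}-F_k)=0 .$$

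**Proof of Theorem 2.** Put $U_k=F_kF_0^{\gamma-1}$. Condition $(C_2)$ gives $c_k'-c_k\ge(\gamma-1)c_0$, and (iii) gives $x\partial_xF_0=c_0(F_0-F_1)$. Hence, by (i),

$$
\begin{aligned}
(\mathcal R'U)_k&=U_k\Big[(c_k'-c_k)\Big(\frac{F_{k+1}}{F_k}-1\Big)+(\gamma-1)c_0\Big(1-\frac{F_1}{F_0}\Big)\Big]\\
&\le(\gamma-1)c_0U_k\Big[\frac{F_{k+1}}{F_k}-\frac{F_1}{F_0}\Big]\le0 .
\end{aligned}
$$

Next, $U_k(x)-F'_k(x)\to0$ as $k+x\to\infty$. Indeed, for fixed $0<a\le b$, the difference $\Pr[\Gamma_{a+k}\le\theta x]-\Pr[\Gamma_{b+k}\le\theta x]$ is at most $b-a$ times the supremum of the density of $\Gamma_{a+k}$. It therefore tends to zero as $k\to\infty$, uniformly in $x$. It also tends to zero as $x\to\infty$ for each $k$. By (ii), the same is true of $F_k-F_k'$. The remaining term $F_k(1-F_0^{\gamma-1})$ tends to zero as $x\to\infty$ uniformly in $k$, and as $k\to\infty$ uniformly for bounded $x$.

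Fix $\varepsilon,x_0>0$ and let $V_k=U_k-F_k'+\varepsilon/x$, so that $\mathcal R'V\le-\varepsilon/x<0$. If $V$ were negative somewhere on $\{k\ge0,\ x\ge x_0\}$, it would attain a minimum on this set. At the minimum, all three terms of $\mathcal R'V$ are nonnegative, a contradiction. Letting $\varepsilon,x_0\to0$ gives

$$F_k'\le F_kF_0^{\gamma-1}.\tag{A.5}$$

The function $P$ is log-concave in $\omega$. To see this, note that $1+\theta^{-1}\partial_\omega\log P$ is the mean of the nonincreasing sequence $F_{k+1}/F_k$ under weights proportional to $(\theta\omega)^kF_k/k!$. These weights increase with $\omega$ in likelihood ratio.

Finally, $P'$ is nonincreasing by (i). Together with (A.5) and log-concavity, this yields

$$P'(\omega')\le P'(\gamma\omega)\le P(0)^{\gamma-1}P(\gamma\omega)\le P(\omega)^\gamma .$$

As $x\to0$, the two probabilities in (2.1) are of exact order $x^{\theta m'n'}$ and $x^{\theta mn}$. So the exponent is best possible. ∎

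**Proof of Theorem 3.** The density of $\zeta$ is proportional to $w(\lambda)\prod_i(1+\lambda_i)^{-\theta N}$. As before,

$$\Pr[\zeta_1\le x]\asymp x^{\theta mn}\ \ (x\to0),\qquad \Pr[\zeta_1>x]\asymp x^{-\theta(N-m-n+1)}\ \ (x\to\infty).$$

Also, $\zeta$ has exactly $m$ nonzero terms. These facts prove necessity.

For sufficiency, (A.1) shows that $\zeta$ is distributed as $\ell(X)$, where $X$ has density $\pi\propto\det(I+XX^\dagger)^{-\theta N}$. Let $B_t$ be a matrix Brownian motion with $B_1$ distributed as $G$. The Langevin diffusion for $\pi$ is

$$dX=dB-\tfrac N2(I+XX^\dagger)^{-1}X\,dt,\qquad X_0=0 .$$

Its drift is smooth, bounded and globally Lipschitz. Hence its Euler scheme converges in law at each fixed time, and $X_t$ converges in law to $\pi$ as $t\to\infty$ [24, Theorem 2.1].

Take an Euler step $h$ with $a=hN/2\le1$. The deterministic part of the step replaces each root $x$ by $\varphi(x)=x(1-a/(1+x))^2$. We have $\varphi(0)=0$, $\partial_x\varphi(0)=(1-a)^2$, and

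$$\partial_x^2\varphi=\frac{4a+2a^2}{(1+x)^3}-\frac{6a^2}{(1+x)^4}\ge0 .$$

So $\varphi$ is increasing and convex, and it preserves $\preceq_1$ and $\preceq_2$. The random part adds $\sqrt h\,G$, to which Theorem 1 applies by scaling. The roots of the two schemes are thus stochastically ordered at every step. Let $h\to0$, and then $t\to\infty$. ∎

**Proof of Theorem 4.** The case $m=1$ is trivial, so let $m\ge2$. Clearly (b) implies (c).

The density of $\hat\ell$ on the ordered simplex is proportional to $w$. So the support of $\hat\ell_1$ is $[1/m,1]$, and $\Pr[\hat\ell_1\ge1-\varepsilon]\asymp\varepsilon^{\theta(m-1)(n-1)}$. Thus (c) implies (a).

Assume (a). For both shapes, start at $(1,0,\dots)$ and apply $\hat\Phi_{\theta/(2r)}$ and $\hat Q_r$ alternately, $\lfloor2rt/\theta\rfloor$ times each. By Lemmas 1 and 2, the results are stochastically ordered.

Both operations preserve the symmetric polynomial functions on the simplex of degree at most any given number. On this space the multinomial moments give

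$$\hat Q_r=I+\frac1{2r}\sum_{i,k}(\lambda_i\delta_{ik}-\lambda_i\lambda_k)\partial_i\partial_k+O(r^{-2}).$$

As $r\to\infty$, the products of the operators therefore converge to $e^{t\hat{\mathcal L}}$. For $f$ homogeneous of degree $k$, the generator is

$$\hat{\mathcal L}f=\mathcal Lf-\kappa_kf,\qquad \kappa_k=k(\theta mn+k-1)/\theta .$$

Since the simplex is compact, the laws converge weakly to limits $\mu_t\preceq_3^{\rm st}\mu_t'$, and

$$\partial_t\,\mu_t(f)=\mu_t(\mathcal Lf)-\kappa_k\,\mu_t(f).\tag{A.6}$$

Differentiating (A.3) at $t=1$ with $M=0$ gives $k\,\mathbb Ef(\ell(G))=\mathbb E(\mathcal Lf)(\ell(G))$. The trace is distributed as $\Gamma_{\theta mn}/\theta$ and is independent of $\hat\ell$. So this identity becomes $\kappa_k\mathbb Ef(\hat\ell)=\mathbb E(\mathcal Lf)(\hat\ell)$.

Induction on $k$ in (A.6) now shows that $\mu_t(f)\to\mathbb Ef(\hat\ell)$ as $t\to\infty$. The same holds for the primed shape, which proves (b). ∎

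## Appendix B. Proof of the auxiliary lemmas

Write $x\prec y$ if $x\preceq_2y$ and the sums are equal. We use three standard facts [16] about sorted vectors of equal length and a function $\varphi$ that is convex on an interval containing their entries.

- If $x\prec y$, then $\sum\varphi(x_i)\le\sum\varphi(y_i)$.
- If $x\preceq_2y$ and $\varphi$ is nondecreasing, then $\sum\varphi(x_i)\le\sum\varphi(y_i)$.
- If $x\preceq_3y$ and $\varphi$ is nonincreasing, then $\sum\varphi(x_i)\ge\sum\varphi(y_i)$.

The flow in Lemma 1 is the rectangular convolution of [8] with a Laguerre polynomial. For a single shape, its preservation of $\prec$ is in the spirit of a theorem of Borcea and Brändén [2]. Here we must compare two different flows.

**Proof of Lemma 1.** We allow $n\ge m$ to be real. On the interior of $\mathcal C_m$, define

$$I_j(\lambda)=\sum_{i\le j<k\le m}\frac{\lambda_k}{\lambda_i-\lambda_k}.$$

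Summing (A.2) gives, for $0\le j\le m$,

$$\dot S_j=j(m+n-j)+2I_j,\qquad \dot T_j=(m-j)(n-j)-2I_j.\tag{B.1}$$

*Existence.* By (B.1), $\sum\lambda_i$ grows linearly. Moreover $b_i=\lambda_i\partial_i\Psi$, where

$$\Psi=(n-m+1)\sum_i\log\lambda_i+2\sum_{i<k}\log(\lambda_i-\lambda_k).$$

So $\Psi$ does not decrease along solutions. On bounded time intervals, a solution starting in the interior thus stays in a compact subset of the interior.

For the elementary symmetric polynomials, write $b_i=n-m+1+2\sum_{l\ne i}\lambda_i/(\lambda_i-\lambda_l)$ and pair the terms $(i,l)$ and $(l,i)$. This gives

$$\mathcal Be_k=(m-k+1)(n-k+1)e_{k-1}.$$

Hence $\mathcal B$ lowers degrees, $f\circ\Phi_t=e^{t\mathcal B}f$, and the $e_k$ satisfy a linear system. The roots of a monic polynomial depend continuously on its coefficients. So $\Phi_t$ extends to $\mathcal C_m$ and is jointly continuous in $(\lambda,n)$.

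*Reduction for (i).* By continuity we may increase $n'$ slightly, so that the inequalities on sums and products in $(C_s)$ are strict. The order $\preceq_s$ amounts to the nonnegativity of finitely many gaps:

$$\lambda_j'-\lambda_j\ \ (1\le j\le m),\qquad S_j'-S_j\ \ (1\le j\le m),\qquad T_j'-T_j\ \ (0\le j<m),$$

for $s=1,2,3$ respectively. Add a small multiple of $(m',m'-1,\dots,1)$ to $\lambda'$, and then move $\lambda$ slightly into the interior. We may thus assume that both starting points are interior and that all gaps are positive.

Suppose that a gap, with index $j$, is the first to vanish. At that time $\lambda\preceq_s\lambda'$, and the derivative of this gap is at most zero. We show that it is positive.

*Case $s=1$.* Here $\lambda_j=\lambda_j'=x>0$. For $k\ne j$, the numbers $\lambda_k\le\lambda_k'$ lie on the same side of $x$, and $y/(x-y)$ increases in $y$ on each side. Padded zeros contribute nothing to (A.2). Hence $b_j'-b_j\ge m'+n'-m-n>0$.

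*Case $s=2$.* If $j\ge m'$, then $S_j=S_j'=S_m'\ge S_m$. This forces $j=m$, and the derivative is $m'n'-mn>0$.

Let $j<m'$. Call the first $j$ coordinates the head and the others the tail. Since $S_j=S_j'$, the heads satisfy $\lambda\prec\lambda'$, the tails satisfy $\lambda\preceq_2\lambda'$, and

$$\lambda_j\ge\lambda_j'>\lambda_{j+1}'\ge\lambda_{j+1}.$$

So every entry of either head exceeds every entry of either tail. On $x>y\ge0$, the function $y/(x-y)$ is convex and nonincreasing in $x$, and convex and increasing in $y$. Replacing first the head and then the tail gives $I_j\le I_j'$. By (B.1), the derivative is at least $j(m'+n'-m-n)>0$.

*Case $s=3$.* The function $\delta(j)=(m'-j)(n'-j)-(m-j)(n-j)$ is affine in $j$, with $\delta(0)>0$ and $\delta(m)\ge0$. So $\delta(j)>0$ for $0\le j<m$.

If $j=0$, then $I_j=I_j'=0$. If $j\ge1$, the equality $T_j=T_j'$ shows that the heads satisfy $\lambda\preceq_3\lambda'$, the tails satisfy $\lambda'\prec\lambda$, and

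$$\lambda_j'\ge\lambda_j>\lambda_{j+1}\ge\lambda_{j+1}'.$$

The same convexity properties now give $I_j'\le I_j$. By (B.1), the derivative is at least $\delta(j)>0$. This proves (i).

*Part (ii).* Since $b$ is homogeneous of degree zero, $\hat\Phi_t=e^{-mnt}\Phi_{(e^{mnt}-1)/(mn)}$. By (B.1) this preserves unit sums.

Assume $m\ge2$, and increase $n'$ slightly so that $\delta(1)>0$. Then $\delta(j)>0$ for $1\le j<m$, and only the gaps $T_j'-T_j$ with these indices matter. Mix $\lambda$ with $(1,0,\dots)$ and $\lambda'$ with an interior point of sum one, using the same small weight. This makes all gaps positive. Then move $\lambda$ slightly into the interior, keeping its sum.

When a gap first vanishes, $T_j=T_j'=\tau$ with $0<\tau<1-j/m$, and $I_j'\le I_j$ as above. The derivative of the gap is at least $\delta(j)-(m'n'-mn)\tau$. This affine function of $\tau$ is positive at $0$, and at $1-j/m$ it equals $j(m'-m)(n'-m)/m\ge0$. So the derivative is positive. ∎

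Preservation of majorization by Poisson, multinomial and gamma families is classical [19, 23]. We include a direct argument for the form we need.

**Proof of Lemma 2.** Put $h=t/\theta$. The output $\xi$ from a coordinate $x$ satisfies $\mathbb Ee^{-z\xi}=\exp(-xz/(1+hz))$. This function is annihilated by $\partial_h-x\partial_x^2$ and equals $e^{-zx}$ at $h=0$. Comparing coefficients of powers of $z$ gives $Q_t=e^{t\mathcal A}$.

Increasing a coordinate adds an independent nonnegative variable to its output. So $Q_t$ preserves $\preceq_1$.

We next show that $Q_t$ preserves $\prec$. Majorization is generated by finitely many transfers between two coordinates [16]. It thus suffices to vary two coordinates with a fixed positive sum, of which the larger has share $u\ge1/2$. The law of their total count $L=N_1+N_2$ does not depend on $u$. Condition on $L$, and assume $L\ge1$, since otherwise both outputs are zero.

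Put $J=|N_1-N_2|$ and $\eta(u)=\frac12\log\frac u{1-u}$. For $u<1$,

$$\Pr[J=j\mid L]=\alpha_j\,\beta(u)\cosh(j\eta(u)),$$

where $\alpha_j$ does not depend on $u$ and $\beta(u)$ does not depend on $j$. For $u=1$ we have $J=L$.

Given $L$ and $J$, the sum of the two outputs is distributed as $h\Gamma_L$. It is independent of the share $V$ of the larger output. If $J=L$, then $V=1$. Otherwise $V$ has density proportional to

$$(v(1-v))^{L/2-1}\cosh(J\eta(v)),\qquad 1/2<v<1 .$$

For $b\ge a\ge0$, the ratio $\cosh(by)/\cosh(ay)$ is nondecreasing in $y\ge0$. So $J$ increases stochastically with $u$, and $V$ increases stochastically with $J$. The outputs can therefore be coupled with equal sums and ordered maxima, the other coordinates being equal. Hence $Q_t$ preserves $\prec$. The statement about $J$ alone, conditionally on the other counts, shows that $\hat Q_r$ preserves $\prec$.

Finally, if $\lambda\preceq_2\lambda'$, there is a $\nu$ with $\lambda\preceq_1\nu\prec\lambda'$ [16, 5.A.9]. If $\lambda\preceq_3\lambda'$, adding $T_0(\lambda')-T_0(\lambda)$ to $\lambda_1$ gives a $\nu$ with $\lambda\preceq_1\nu$ and $\lambda'\prec\nu$. The cases $s=2,3$ follow by transitivity. ∎

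The recurrence in Lemma 3 is closely related to Muirhead's differential equations for hypergeometric functions of matrix argument [18]. We derive it by integration by parts.

**Proof of Lemma 3.** Write $M=\sqrt\omega\,uv^\dagger$ with unit vectors $u,v$. The likelihood ratio of $M+G$ to $G$ is $\exp(-\theta\omega+2\theta\sqrt\omega\operatorname{Re}u^\dagger Xv)$. Averaging over uniform $u$ and $v$ leaves the law of the roots unchanged, and turns this ratio into

$$e^{-\theta\omega}\sum_k\frac{(\theta\omega)^k}{k!}h_k(\ell(X)).$$

Here $h_k$ is a positive multiple of $\mathbb E_u(u^\dagger XX^\dagger u)^k$. Since the total mass is one for every $\omega$, we have $\mathbb Eh_k(\ell(G))=1$. This proves (A.4) with $F_k(x)=\mathbb E[h_k(\ell(G));\,\ell_1\le x]$.

*Parts (i) and (ii).* Let $Y\sim\Gamma_{\theta n}/\theta$ be the squared norm of the first row of $G$, and let $Z$ consist of the other rows. By invariance, $h_k=\mathbb E[Y^k\mid\ell(G)]/\mathbb EY^k$. Therefore

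$$F_k(x)=\mathbb E\,a(\Gamma_{\theta n+k}/\theta),\qquad a(y)=\Pr\big[\operatorname{diag}(y,0,\dots,0)+Z^\dagger Z\le xI\big].$$

The function $a$ is nonincreasing and satisfies $\Pr[y+\|Z\|_F^2\le x]\le a(y)\le\mathbf 1\{y\le x\}$. This gives (ii), positivity and monotonicity.

The event defining $a$ is convex in $(y,Z)$. Marginals of log-concave functions are log-concave [22], so $a$ is log-concave. By Borell's inequality [3], the map $p\mapsto\Gamma(p)^{-1}\int_0^\infty y^{p-1}f(y)\,dy$ is log-concave on $p>0$ for every integrable log-concave $f\ge0$; see also [4]. Taking $f(y)=e^{-\theta y}a(y)$ completes (i).

*Part (iii).* The likelihood ratio is an eigenfunction of $\mathcal L$ with eigenvalue $\theta\omega$. Hence $\mathcal Lh_k=kh_{k-1}$.

Replacing $u$ by a Gaussian vector shows that $h_k$ is proportional to the coefficient of $z^k$ in $g=\prod_i(1-z\lambda_i)^{-\theta}$. Put $\tau=\sum\lambda_i$. From $\sum_i\lambda_i^2\partial_ig=\partial_zg-\theta\tau g$ we obtain, for some constant $\beta_k$,

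$$\sum_i\lambda_i^2\partial_ih_k=\beta_kh_{k+1}-\theta\tau h_k.\tag{B.2}$$

Let $\mathcal D=w^{-1}\sum_i\partial_i\,w\lambda_i^2\partial_i$ and $y_i=z\lambda_i/(1-z\lambda_i)$. Using $(\lambda_iy_i-\lambda_ly_l)/(\lambda_i-\lambda_l)=y_i+y_l+y_iy_l$, we find

$$\frac{\mathcal Dg}g=\theta\sum_iy_i^2+\Big(\theta\sum_iy_i\Big)^2+\big(\theta(m+n-1)+1\big)\theta\sum_iy_i .$$

That is, $\mathcal Dg=z^2\partial_z^2g+(\theta(m+n-1)+1)z\partial_zg$, and so

$$\mathcal Dh_k=k\big(k+\theta(m+n-1)\big)h_k.\tag{B.3}$$

Now integrate $\sum_i\partial_i[we^{-\theta\tau}\lambda_i(x-\lambda_i)\partial_ih_k]$ over $[0,x]^m$. The boundary terms vanish, and $h_k$ is homogeneous of degree $k$. Hence

$$\mathbb E\Big[x\mathcal Lh_k-\theta^{-1}\mathcal Dh_k-kxh_k+\sum_i\lambda_i^2\partial_ih_k;\ \ell_1\le x\Big]=0.\tag{B.4}$$

Rescaling the integral defining $F_k$ to $[0,1]^m$ shows that $F_k$ is smooth and that

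$$x\partial_xF_k=\mathbb E[(\theta mn+k-\theta\tau)h_k;\,\ell_1\le x].$$

Substituting this, (B.2) and (B.3) into (B.4) gives

$$x\partial_xF_k+\beta_kF_{k+1}-c_kF_k+kx(F_{k-1}-F_k)=0 .$$

As $x\to\infty$, both $1-F_k$ and $\partial_xF_k$ decay exponentially. Hence $\beta_k=c_k$, which proves (iii). ∎
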